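# Learning Junta Distributions with Respect to Unpredictable Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution $\mathcal D$ is a $k$-junta with respect to a reference distribution $\mathcal U$ when the ratio $\mathcal D/\mathcal U$ depends on at most $k$ coordinates. Work on the complexity of learning these distributions has concentrated on the uniform reference over the Boolean cube. We prove that this case is the hardest among all Santha–Vazirani references over all finite alphabets. These are the references in which every symbol has probability at least $\alpha$ given the preceding ones. No independence, mixing or graph structure is assumed.

When the conditional probabilities of $\mathcal U$ are available, we convert any learner for the uniform reference into a proper learner for $\mathcal U$. The reduction is black-box and preserves both the dimension $n$ and the junta size $k$. For fixed parameters it gives an unconditional running time of roughly $n^{\omega k/3}$, which is impossible for proper learning with arbitrary references under the Strong Exponential Time Hypothesis.

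When the conditional probabilities are not available, we show that a polynomial-size circuit can replace them, even if $\mathcal U$ has no short description. A circuit that works for most targets can be found from samples of $\mathcal U$. The same technique reduces PAC learning of DNF under each such source to learning junta distributions with respect to the uniform distribution.

**Keywords:** Learning distributions, Juntas, Santha–Vazirani sources, Noisy parities, Pseudorandomness

## 1. Introduction

Two high-dimensional populations often differ because of a handful of features, and one would like to find them (see, e.g., Kulinski et al. (2020)). Dependence makes this difficult, since a change in one feature is visible in every feature correlated with it. Aliakbarpour et al. (2016) formalized the task by analogy with the junta functions of Blum and Langley (1997). We use the following equivalent form of their definition.

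**Definition 1 (Junta distributions)** *A distribution $\mathcal D$ over $\mathcal X^n$ is a $k$-junta with respect to the reference $\mathcal U$ if $\mathcal D(x)=g(x)\,\mathcal U(x)$ for a function $g$ that depends only on $x_J$, where $|J|\le k$.*

Their algorithms take $\mathcal U$ to be uniform on $\{0,1\}^n$, and much more is now known about that case. Beretta (2025) showed that it is computationally equivalent to learning sparse parities with noise, and Chen et al. (2021) solved it with subcube conditional samples. The first question raised by Aliakbarpour et al. (2016) concerns other references and larger alphabets: do the methods for the uniform case carry over, or are different algorithms needed?

We show that *every* learning method for the uniform case carries over, as long as no feature is nearly determined by the earlier ones.

**Definition 2 (Unpredictable references)** *A distribution $\mathcal U$ over $\mathcal X^n$ is $\alpha$-unpredictable if $\mathcal U(x_i\mid x_{<i})\ge\alpha$ for all $x\in\mathcal X^n$ and $i\in[n]$.*

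These are the sources of Santha and Vazirani (1986). They include Bayesian networks of any in-degree with table entries at least $\alpha$, hidden Markov models with emission probabilities at least $\alpha$, and bounded-width Ising models at any fixed temperature. They also include every distribution whatsoever after each symbol is independently re-randomized with probability $\alpha|\mathcal X|$.

### 1.1. Learning with a known reference

An *$\epsilon$-learner* draws samples from $\mathcal D$ and, with probability at least $2/3$, returns a hypothesis within total variation distance $\epsilon$ of $\mathcal D$. It is *proper* if it returns a set $F$ of at most $k$ coordinates and a distribution $\mu$ on $\mathcal X^F$. This pair stands for the junta $\mu(x_F)\,\mathcal U(x\mid x_F)$, so a proper learner also selects the features.

A *base learner* is a learner for $k$-juntas with respect to the uniform distribution on $\{0,1\}^n$. It may be improper, provided that the mass function of its hypothesis can be evaluated within its time bound.

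The reference can be known in either of two ways. *Sequential access* is an oracle for $\mathcal U(x_i\mid x_{<i})$. *Gibbs access* is an oracle for $\mathcal U(x_i\mid x_{-i})$, with the promise that these values are at least $\alpha$. Gibbs access requires no partition function. In both cases the target $\mathcal D$ is seen only through independent samples.

**Theorem 3** *There is an absolute constant $C$ with the following property. Suppose a base learner achieves accuracy $\epsilon\alpha^{Ck}$ with $s$ samples and time $t$. Then, given samples from any $\alpha$-unpredictable $\mathcal U$ and sequential or Gibbs access to it, the $k$-juntas with respect to $\mathcal U$ can be properly $\epsilon$-learned in time*
$$t\cdot\mathrm{poly}(n,s,\alpha^{-k},1/\epsilon).$$

**Corollary 4** *Consider references given as in Theorem 3, and let $\omega<2.38$ be the exponent of matrix multiplication.*

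*(a) A base learner with running time $\mathrm{poly}(n,2^k,1/\epsilon)$ yields a proper learner for all of them with running time $\mathrm{poly}(n,\alpha^{-k},1/\epsilon)$.*

*(b) Unconditionally, for every $\delta>0$ there is a $C_\delta$ such that, for all fixed $k,\alpha,\epsilon$, they admit a proper learner with running time $O(n^{(\omega/3+\delta)k+C_\delta})$.*

Part (b) uses the noisy parity algorithm of Karppa et al. (2018), which builds on Valiant (2012). We know of no earlier bound for this class of references that improves on trying all $\binom nk$ sets.

Earlier extensions of uniform-distribution learning concern functions, and they need more structure. Blanc et al. (2023, 2025) lift learners to distributions described by depth-$d$ decision trees, at cost $n^{O(d)}$. Chandrasekaran and Klivans (2025) learn junta functions over Markov random fields with randomly perturbed external fields. Chandrasekaran et al. (2026) analyze the Low-Degree Algorithm at high temperature. Heidari and Khardon (2025) define a Fourier basis for every Bayesian network and learn DNF with membership queries on certain trees. They also exhibit the obstacle to going further: in their basis, one literal can have exponentially large spectral norm.

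Our proof encodes a sample $x$ as $n$ random bits that are exactly uniform when $x\sim\mathcal U$. The encoding uses inverse probability weights, as in the analysis of sequential treatments by Robins et al. (2000). For Boolean domains with sequential access, the conditional means of its parities are rescaled versions of the Heidari–Khardon basis functions.

The encoded target is generally not a junta, and most of its spectrum may lie outside $J$. We discard that part. The coefficients indexed by subsets of $J$, taken over a family of encodings, already determine $g$ through an exact interpolation formula. The base learner lists the large coefficients, and a pruning procedure removes the irrelevant coordinates from the list.

### 1.2. Learning with an unknown reference

A general unpredictable source has exponentially many conditional probabilities, and they cannot be estimated from polynomially many samples. Our second result shows that the reduction survives without them.

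**Theorem 5** *Assume a base learner as in Theorem 3, and let $\mathcal U$ be any $\alpha$-unpredictable distribution.*

*(a) There is a randomized circuit of size $\mathrm{poly}(n,t,\alpha^{-k},1/\epsilon)$ that properly $\epsilon$-learns every $k$-junta with respect to $\mathcal U$, using only samples from the target.*

*(b) Let $\Pi$ be any distribution over such juntas, each specified by $J$ and a table proportional to $g$. One algorithm, given only samples from $\mathcal U$ and $\Pi$, runs in time $\mathrm{poly}(n,t,\alpha^{-k},1/\epsilon,1/\delta)$. With probability $1-\delta$, it outputs a circuit that properly $\epsilon$-learns a set of targets of $\Pi$-measure at least $1-\delta$.*

Thus, if junta distributions are hard for circuits with respect to even one unpredictable reference, possibly one that cannot be sampled efficiently, they are hard with respect to the uniform reference.

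The main step turns a failure of the base learner into a small circuit that distinguishes the encoded reference from uniform bits. That circuit shows how to improve the weights, and only polynomially many improvements are possible. The weights need not approach the true ones.

The argument also applies to functions. Feldman et al. (2009) reduced DNF learning to noisy parities under the uniform distribution. We obtain such a reduction for every unpredictable distribution.

**Corollary 6** *Fix $\alpha>0$, and suppose a base learner runs in time $\mathrm{poly}(n,2^k,1/\epsilon)$. Then under every $\alpha$-unpredictable distribution on $\{0,1\}^n$, DNF formulas with $m$ terms are PAC learnable from random examples by circuits of size $\mathrm{poly}(n,m,1/\epsilon)$. Given sequential access, they are learnable in polynomial time.*

### 1.3. Lower bounds

For bounded-degree graphical models, the reduction has a converse.

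**Theorem 7** *Fix $\alpha$ and $\Delta$. For each $n$, let $\mathcal U_n$ be a Markov random field on a given $n$-vertex graph of maximum degree $\Delta$, available through samples and Gibbs access. Then $k$-juntas with respect to $\mathcal U_n$ are properly learnable in time $\mathrm{poly}(n,2^k,1/\epsilon)$ if and only if this holds for the uniform reference.*

Some assumption on the reference is also necessary.

**Theorem 8** *Assume the randomized Strong Exponential Time Hypothesis (SETH). For all $k\ge3$ and $\delta>0$, no proper $\frac13$-learner for $k$-juntas with respect to arbitrary, explicitly given references runs in time $O(n^{k-\delta})$. This holds even for references supported on at most $n+1$ points.*

### 1.4. Future directions

Theorem 5 handles all targets with advice, or most targets without advice. We do not know whether a single algorithm can handle all targets from samples alone. Theorem 8 concerns proper learning, and it remains open whether improper learning with respect to an arbitrary reference reduces to the uniform case.

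### 1.5. Organization

Section 2 gives the reduction and proves Theorem 3. Section 3 proves Theorem 5 and Corollary 6, and Section 4 proves Theorems 7 and 8. The appendices contain the proofs of Corollary 4 and three lemmas from Section 2.

## 2. Learning with a known reference

Let $\mathcal X=\{0,\dots,q-1\}$ with $q\ge2$, so that $\alpha\le1/q\le1/2$. We assume that $\alpha$ is a power of two, since rounding it down affects only the constants in our bounds. Put $K=\alpha^{-k}$. We will use
$$2^k,\ q^k\le K,\qquad 3^k,\ (1+1/\alpha)^k\le K^2,\qquad (1+q/\alpha)^k\le K^3 .$$
The target is $\mathcal D=g\,\mathcal U$, and we pad $J$ to size exactly $k$. Unpredictability gives $\mathcal U(x_S=b)\ge\alpha^{|S|}$ for all $S$ and $b$. Hence $0\le g\le K$.

On $\{\pm1\}^n$, write $\chi_S(z)=\prod_{i\in S}z_i$, and let $\mathcal N_{S,c}$ have mass function $2^{-n}(1+c\chi_S(z))$. A *$\rho$-solver* draws samples from $\mathcal N_{S,c}$ and outputs $S$ with probability at least $1/2$ whenever $1\le|S|\le k$ and $|c|\ge\rho$. We use the base learner only through the next lemma, which is proved in Appendix A.

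**Lemma 9** *A base learner with accuracy $\rho/20$, $s$ samples and time $t$ yields a $\rho$-solver with $s$ samples and time $t\cdot\mathrm{poly}(n)$.*

Fix a $\rho$-solver $\mathcal A$ that uses $s$ samples, and clock it so that it halts on every input.

**The encoding.** A *weighting* $u$ is a possibly randomized map from $x\in\mathcal X^n$ to numbers $u_1,\dots,u_n\in[\alpha,1]$. For $a\in\mathcal X^n$, the encoding $z=\mathrm{Enc}_a(x)\in\{\pm1\}^n$ has independent coordinates given $x$ and the weights, with
$$\mathrm E[z_i\mid x,u]=\mathbf 1[x_i=a_i]\,u_i-\alpha. \tag{1}$$
We write $\mathrm{Enc}_a(\mathcal D)$ for the law of $z$ when $x\sim\mathcal D$. The weights do not depend on $a$. Consequently, the mean of $\chi_S(z)$ depends on $a$ only through $a_S$.

**Lemma 10** *With $O(nq)$ sequential or Gibbs queries per sample, one can compute a weighting for which $\mathrm{Enc}_a(\mathcal U)$ is uniform for every $a$.*

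**Proof** With sequential access, use
$$u_i^*(x)=\alpha/\mathcal U(x_i\mid x_{<i}).$$
By (1), $z_i$ has mean zero given $x_{<i}$ and $z_{<i}$. So $z$ is uniform.

With Gibbs access, start from $y=x$. For $i=1,\dots,n$, set $u_i=\alpha/\mathcal U(y_i\mid y_{-i})$, and then resample $y_i$ from $\mathcal U(\cdot\mid y_{-i})$. Note that $y_i=x_i$ when step $i$ begins.

Suppose that at this moment $y\sim\mathcal U$ is independent of $z_{<i}$. By (1), $z_i$ is uniform given $(y_{-i},z_{<i})$. The new $y_i$ depends only on $y_{-i}$ and fresh randomness. So the new $y$ has law $\mathcal U$ and is independent of $z_{\le i}$. Induction completes the proof. ∎

**Isolating a coefficient.** A *trial* on a distribution $\mathcal P$ over $\{\pm1\}^n$ proceeds as follows. Choose $d=\lceil2\log_2(32Ks)\rceil$ independent uniform points of $\{\pm1\}^n$, and let $V$ be the group they generate under coordinatewise multiplication. Run $\mathcal A$ on $s$ independent samples of the form $zv$, where $z\sim\mathcal P$ and $v$ is uniform in $V$.

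This way of isolating a Fourier coefficient is due to Feldman et al. (2009), and Beretta (2025) adapted it to distributions. We need an analysis that assumes nothing about $\mathcal P$ and produces an explicit witness when the trial fails.

For $1\le|S|\le k$, say that $\mathcal P$ *hides* $S$ if $|\mathrm E_{\mathcal P}\chi_S|\ge\rho$ but a trial outputs $S$ with probability less than $2^{-d}/4$. Suppose this happens, and let $c=\mathrm E_{\mathcal P}\chi_S$. Take any $c'$ with $\rho\le|c'|\le1$ and $|c'-c|\le1/(8s)$. Define $p(z)$ to be the probability that $\mathcal A$ outputs $S$ in the following experiment.

- Choose $V$ conditioned on $\chi_S\equiv1$ on $V$, and choose $\ell\in[s]$ uniformly.
- Draw the first $\ell-1$ samples as in a trial.
- Let sample $\ell$ be $zv$, with $v$ uniform in $V$.
- Draw the other $s-\ell$ samples from $\mathcal N_{S,c'}$.

Write $\hat p(R)=\mathrm E_{\rm unif}[p\chi_R]$.

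**Lemma 11** *If $\mathcal P$ hides $S$, then $G=p-\hat p(\emptyset)-\hat p(S)\chi_S$ satisfies*
$$\mathrm E_{\mathcal P}|G|\ge\frac1{8s}\qquad\text{and}\qquad \mathrm E_{\rm unif}|G|\le\frac1{32Ks}.$$

**Proof** The event that $\chi_S\equiv1$ on $V$ has probability $2^{-d}$. We condition on it throughout. A trial then outputs $S$ with probability less than $1/4$. On samples from $\mathcal N_{S,c'}$, which is invariant under $V$, the solver outputs $S$ with probability at least $1/2$. Telescoping over $\ell$ gives
$$\mathrm E_{\mathcal P}\,p-\mathrm E_{\mathcal N_{S,c'}}p\le-\frac1{4s}.$$
The second expectation equals $\hat p(\emptyset)+c'\hat p(S)$. Therefore
$$\mathrm E_{\mathcal P}G\le-\frac1{4s}+|c'-c|\le-\frac1{8s}.$$

For the second bound, let $p_V$ be the same function with $V$ fixed. It is invariant under $V$, so $\hat p_V(R)=0$ unless $\chi_R\equiv1$ on $V$. For $R\notin\{\emptyset,S\}$, this event has conditional probability $2^{-d}$. Cauchy–Schwarz gives
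$$\hat p(R)^2=\big(\mathrm E_V\,\hat p_V(R)\big)^2\le2^{-d}\,\mathrm E_V\,\hat p_V(R)^2 .$$
Summing over these $R$ and applying Parseval's identity to $p_V$, we obtain $\mathrm E_{\rm unif}G^2\le2^{-d}\le(32Ks)^{-2}$. ∎

**Definition 12 (Faults)** *Let $\mathcal D$ be any distribution with $\mathcal D\le K\mathcal U$ pointwise, and let $1\le|S|\le k$. The triple $(\mathcal D,a,S)$ is a fault of $u$ if $|\mathrm E_{\mathrm{Enc}_a(\mathcal U)}\chi_S|>\rho$ or if $\mathrm{Enc}_a(\mathcal D)$ hides $S$.*

*The weighting $u$ is good for a junta $\mathcal D$ on $J$ if, for every nonempty $S\subseteq J$ and every $b\in\mathcal X^S$, at most half of the strings $a$ with $a_S=b$ give a fault.*

**The algorithm.** For the rest of this section, set $\rho=\epsilon/(100K^6)$ and $\eta=2K^3\rho$. Given a list $\mathcal L$ of sets and $I\subseteq[n]$, define
$$\mathcal H(I)=\Big\{\sum_{S\in\mathcal L,\,S\subseteq I}\ \sum_{b\in\mathcal X^S}\lambda_{S,b}\mathbf 1[x_S=b]\ :\ \sum_{S,b}|\lambda_{S,b}|\le K^3\Big\}.$$
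Let $\|\cdot\|_F$ be the $L_2$ norm when $x$ is drawn from $\mathcal U$ and $x_F$ is then overwritten by independent uniform symbols. We abbreviate $\|\cdot\|_\emptyset$ to $\|\cdot\|$.

> **Algorithm 1** A proper learner using a weighting $u$
>
> 1. Repeat $8\cdot2^dq^k(k+5)$ times: choose $a$ uniformly and run a trial on $\mathrm{Enc}_a(\mathcal D)$. Let $\mathcal L$ consist of $\emptyset$ and all subsets of the outputs that have size at most $k$.
> 2. Draw $O(k\log(nq)/\rho^4)$ samples from each of $\mathcal U$ and $\mathcal D$. Below, use empirical expectations, and solve each minimization to additive error $\eta^2$.
> 3. Find $h_0\in\mathcal H([n])$ minimizing $\mathrm E_{\mathcal U}h^2-2\mathrm E_{\mathcal D}h$.
> 4. Call Prune$(\emptyset,h_0,0)$.
> 5. Among the recorded sets, choose $F$ maximizing $\sum_b\mathcal D(x_F=b)^2/\mathcal U(x_F=b)$. Output $F$ and the empirical law of $x_F$ under $\mathcal D$.
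>
> **Prune**$(F,h,r)$
>
> 1. If $r=k$, record $F$ and return. Otherwise put $\beta_r=3\eta(3/\sqrt\alpha)^r$.
> 2. Find the least $m\in\{0,\dots,n\}$ for which minimizing $\|h-h'\|_F^2$ over $h'\in\mathcal H([m]\cup F)$ returns a value at most $2\beta_r^2$. Let $h'$ be the solution returned.
> 3. Call Prune$(F,h',r+1)$. If $m\ge1$, also call Prune$(F\cup\{m\},h',r+1)$.

**Theorem 13** *If $u$ is good for $\mathcal D$, then Algorithm 1 outputs a hypothesis $\epsilon$-close to $\mathcal D$ with probability at least $0.98$. Its running time is $\mathrm{poly}(n,s,K,1/\epsilon)$ when calls to $\mathcal A$ and $u$ have unit cost.*

**Proof** For $S\subseteq J$, let $c(S,b)$ be the mean of $\chi_S$ under $\mathrm{Enc}_a(\mathcal D)$, where $a_S=b$. Call $S$ *heavy* if $|c(S,b)|\ge\rho$ for some $b$. The empty set is heavy.

By Hoeffding's inequality, with probability $0.99$ the samples in line 2 estimate the probability of every subcube on at most $2k$ coordinates to within $\rho^2$. Assume this event. Each objective being minimized is a linear combination of such probabilities, with total coefficient magnitude at most $4K^6$. So each is estimated to within $4K^6\rho^2=\eta^2$, uniformly over its arguments. The analysis has three steps.

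- **Step 1.** The list $\mathcal L$ contains every heavy set.
- **Step 2.** The heavy sets suffice to approximate $g$ pointwise.
- **Step 3.** Pruning records a set of at most $k$ coordinates that nearly determines $g$.

For Step 1, fix a nonempty heavy $S$ and a witness $b$. With probability at least $q^{-k}/2$, a random $a$ has $a_S=b$ and gives no fault. The trial then outputs $S$ with probability at least $2^{-d}/4$. Hence some heavy set is missed with probability at most $2^ke^{-(k+5)}<0.01$. Assume that none is missed. The other two steps are the following lemmas, proved in Appendices B and C.

**Lemma 14 (Step 2)** *The function $g_0(x)=\sum_{S\text{ heavy}}\alpha^{-|S|}c(S,x_S)$ belongs to $\mathcal H(J)$ and satisfies $\|g-g_0\|_\infty\le\eta$.*

**Lemma 15 (Step 3)** *For some recorded set $F$, there is a function of $x_F$ that is pointwise within $0.26\,\epsilon$ of $g$.*

To finish, put $g_F=\mathrm E_{\mathcal U}[g\mid x_F]$. The score in line 5 equals
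$$\|g_F\|^2=\|g\|^2-\|g-g_F\|^2 .$$
It has at most $K$ terms, each with denominator at least $1/K$. It is therefore estimated to within $6K^3\rho^2\le\epsilon^2/8$. By Lemma 15, the selected set satisfies
$$\|g-g_F\|^2\le(0.26\,\epsilon)^2+\epsilon^2/4\le\epsilon^2 .$$
Thus $\mathrm d_{\rm TV}(\mathcal D,g_F\,\mathcal U)\le\epsilon/2$. Replacing the true marginal on $F$ by the empirical one adds at most $K\rho^2\le\epsilon/2$.

The list has size $\mathrm{poly}(s,K)$, there are fewer than $2^{k+1}$ calls to Prune, and every minimization is a convex quadratic program. This gives the running time. ∎

**Proof of Theorem 3** Use the solver of Lemma 9 and the weighting of Lemma 10. The accuracy $\rho/20$ is at least $\epsilon\alpha^{Ck}$ for a suitable $C$. Since $\mathrm{Enc}_a(\mathcal U)$ is uniform, there are no faults of the first kind.

If $\mathcal D\le K\mathcal U$, then $\mathcal P=\mathrm{Enc}_a(\mathcal D)$ is at most $K$ times the uniform distribution. A hidden set would give
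$$\frac1{8s}\le\mathrm E_{\mathcal P}|G|\le K\,\mathrm E_{\rm unif}|G|\le\frac1{32s}$$
by Lemma 11, a contradiction. So there are no faults at all, and Theorem 13 applies. ∎

## 3. Learning with an unknown reference

We now use deterministic weightings in which $u_i$ depends only on $x_{\le i}$. The ideal weights $u_i^*$ appear only in the analysis, through the potential
$$\Phi(u)=\sum_{i=1}^n\mathrm E_{\mathcal U}(u_i-u_i^*)^2\le n .$$
The use of this kind of potential follows Trevisan et al. (2009). The two lemmas below hold for every $\rho\in(0,1)$.

A *correction* is a triple $(i,b,\varphi)$ with $b\in\mathcal X$ and $\varphi:\mathcal X^{i-1}\to[-1,1]$. Its *strength* is
$$\gamma=\mathrm E_{\mathcal U}\big[\varphi(x_{<i})\,(\mathbf 1[x_i=b]\,u_i-\alpha)\big].$$
This quantity can be estimated from samples of $\mathcal U$. To *apply* the correction with step $\theta$, replace $u_i$ by $u_i-\theta\,\varphi(x_{<i})\mathbf 1[x_i=b]$, clipped to $[\alpha,1]$. The other weights remain the same functions of $x$.

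**Lemma 16** *Applying a correction of strength at least $\theta$ with step $\theta$ decreases $\Phi$ by at least $\theta^2$.*

**Proof** Since $\mathrm E[\mathbf 1[x_i=b]u_i^*\mid x_{<i}]=\alpha$, we have
$$\gamma=\mathrm E_{\mathcal U}\big[\varphi\,\mathbf 1[x_i=b]\,(u_i-u_i^*)\big].$$
Expanding the square shows a decrease of at least $2\theta\gamma-\theta^2\ge\theta^2$. Clipping cannot increase the distance to $u_i^*\in[\alpha,1]$. ∎

**Lemma 17** *There are a number $L=\mathrm{poly}(n,t,K,1/\rho)$ and a randomized procedure with the following property. Given $a$, $S$, access to $u$ and samples from $\mathcal D$, the procedure runs in time $\mathrm{poly}(L)$ and outputs a correction $(i,b,\varphi)$. The function $\varphi$ is computed by a circuit of size at most $L$ from $x_{<i}$ and the values $u_1,\dots,u_{i-1}$. If $(\mathcal D,a,S)$ is a fault, the strength is at least $1/L$ with probability at least $1/L$.*

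It is important that $L$ does not depend on the circuit size of $u$. This makes the sizes of successive corrections add rather than multiply.

**Proof** Let $\mathcal Q=\mathrm{Enc}_a(\mathcal U)$, $\tau=1/(32Ks)$ and $\sigma=\min(\rho,\tau/2)$. We first construct, with inverse polynomial probability, a small circuit $\psi:\{\pm1\}^n\to[-1,1]$ such that
$$|\mathrm E_{\mathcal Q}\psi-\mathrm E_{\rm unif}\psi|\ge\sigma. \tag{2}$$
Guess which kind of fault occurs. For the first kind, take $\psi=\chi_S$.

For the second kind, $\mathcal P=\mathrm{Enc}_a(\mathcal D)$ hides $S$. Guess an admissible $c'$ among the multiples of $1/(8s)$ in $[-1,1]$; rounding $c$ away from zero gives one. Since $\mathcal P\le K\mathcal Q$, Lemma 11 yields
$$\mathrm E_{\mathcal Q}|G|-\mathrm E_{\rm unif}|G|\ge4\tau-\tau=3\tau .$$
Fixing all random choices in the experiment defining $p$ gives a Boolean circuit in $z$ of size $\mathrm{poly}(n,t,K)$. The samples from $\mathcal P$ are constants in this circuit, so it does not contain $u$. Let $\tilde p$ be the average of $M=\Theta(1/\tau^2)$ independent such circuits, with $M\ge4/\tau^2$.

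For every $z$, the expected value of $|\tilde p(z)-p(z)|$ is at most $\tau/4$. By Markov's inequality, with probability at least $1/2$,
$$\mathrm E_{\mathcal Q}|\tilde p-p|+\mathrm E_{\rm unif}|\tilde p-p|\le\tau .$$
From a grid of $O(1/\tau)$ points, guess $w_0\in[0,1]$ and $w_1\in[-1,1]$ within $\tau/4$ of $\hat p(\emptyset)$ and $\hat p(S)$. Then
$$\psi=\tfrac12\,|\tilde p-w_0-w_1\chi_S|$$
has advantage at least $(3\tau-\tau-\tau)/2=\tau/2$. This proves (2).

We next use the hybrid argument of Yao (1982). Let $x\sim\mathcal U$ and $z=\mathrm{Enc}_a(x)$, and let $y$ be an independent uniform point. Put
$$\varphi_i=\tfrac12\big(\psi(z_{<i},1,y_{>i})-\psi(z_{<i},-1,y_{>i})\big).$$
Replacing the coordinates of $y$ by those of $z$ one at a time, and using (1), gives
$$\mathrm E_{\mathcal Q}\psi-\mathrm E_{\rm unif}\psi=\sum_i\mathrm E[\varphi_iz_i]=\sum_i\mathrm E\big[\varphi_i\,(\mathbf 1[x_i=a_i]u_i-\alpha)\big].$$
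Guess the sign of this difference and choose $i$ uniformly. Sample and fix $y$ and the coins used to generate $z_{<i}$. Now $\varphi_i$ is a small circuit in $x_{<i}$ and $u_1,\dots,u_{i-1}$.

Output $(i,a_i,\pm\varphi_i)$ with the guessed sign. When the sign is correct, the strength is at most $1$ and has mean at least $\sigma/n$. So it is at least $\sigma/(2n)$ with probability at least $\sigma/(2n)$. We made a constant number of guesses, each correct with inverse polynomial probability, and the lemma follows. ∎

We may take $M$, $L$ and the grid spacing for $w_0,w_1$ to be powers of two. All weights below then have $O(\log L)$ bits.

> **Algorithm 2** Finding a weighting from samples of $\mathcal U$ and $\Pi$
>
> Start with $u_i\equiv1$ for all $i$. Repeat the following round until $N=\lceil(2K^2L/\delta)\ln(10nL^2/\delta)\rceil$ consecutive rounds make no change.
>
> 1. Draw a target $\mathcal D$, with its set $J$, from $\Pi$.
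> 2. Choose a nonempty $S\subseteq J$ and $a\in\mathcal X^n$ uniformly. Run the procedure of Lemma 17.
> 3. Estimate the strength of its output to within $1/(4L)$. If the estimate is at least $3/(4L)$, apply the correction with step $1/(2L)$.

**Proof of Theorem 5** For (a), start with $u_i\equiv1$. While $u$ has any fault, Lemma 17 guarantees that a correction of size at most $L$ and strength at least $1/L$ exists. Apply it with step $1/L$. By Lemma 16, this happens at most $nL^2$ times.

Each application appends $\mathrm{poly}(L)$ gates to the existing circuit for $u$. The result is a polynomial-size weighting with no faults, so Theorem 13 applies to every target. Algorithm 1 uses its samples from $\mathcal U$ only to estimate subcube probabilities. One accurate sample set can therefore be hard-wired for all targets.

For (b), run Algorithm 2. To sample a target, scale its table to have maximum $1$ and use it for rejection sampling from $\mathcal U$. The acceptance probability is at least $1/K$.

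If all strength estimates are accurate, there are at most $4nL^2$ changes and at most $5nL^2N$ rounds. Stop after that many rounds in any case. Use enough samples that all estimates are accurate except with probability $\delta/2$.

Suppose the current weighting fails to be good for a set of targets of measure greater than $\delta$. For each such target, the random pair $(S,a)$ gives a fault with probability at least $2^{-k}q^{-k}/2\ge1/(2K^2)$. Each round thus produces a correction of strength at least $1/L$ with probability at least $\delta/(2K^2L)$. The chance that $N$ rounds produce none is at most $\delta/(10nL^2)$.

A union bound over the at most $5nL^2$ weightings shows that, with probability $1-\delta$, the final one is good for measure at least $1-\delta$. Output Algorithm 1 with this weighting. Hard-wire a sample from $\mathcal U$ large enough to be accurate except with probability $\delta$. Replacing $\delta$ by $\delta/2$ completes the proof. ∎

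### 3.1. Learning DNF

**Proof of Corollary 6** Assume $n\ge2$ and $\epsilon<1$. Set
$$k=\min\big(n,\lceil\ln(4m/\epsilon)/\alpha\rceil\big),\qquad \rho=\epsilon/(16mK^2).$$
Then $4\le K\le\mathrm{poly}(m/\epsilon)$. Take a deterministic weighting with no faults: either $u^*$ or the circuit from the proof of Theorem 5(a).

Let $f$ be the target, with values in $\{0,1\}$. Maintain a hypothesis $h$ with values in $[0,1]$, and put $r=f-h$. Expectations are over $\mathcal U$. We claim that whenever $\mathrm E|r|\ge\epsilon$, we can efficiently list functions into $[-1,1]$, one of which has correlation at least $4\rho$ with $r$ in absolute value.

The constant $1$ works if $|\mathrm Er|\ge\epsilon/2$. Otherwise $\mathrm E[rf]\ge\epsilon/4$. Since $r\ge0$ wherever $f=1$, some term $T$ has $\mathrm E[r\mathbf 1_T]\ge\epsilon/(4m)$. A term of width $w$ has probability at most $(1-\alpha)^w$, so $T$ has width at most $k$.

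A random $a$ satisfies $T$ with probability at least $2^{-k}$. For such an $a$, (1) and $u_i\ge\alpha$ give
$$\mathrm E\Big[r\prod_{i\in T}(1+z_i/\alpha)\Big]=\mathrm E\Big[r\mathbf 1_T\prod_{i\in T}\frac{u_i}{\alpha}\Big]\ge\frac{\epsilon}{4m}.$$
Expanding the product, some set $S$ of variables of $T$ satisfies $|\mathrm E[r\chi_S(z)]|\ge4\rho$. If $S$ is empty, the constant works again.

Otherwise, use the labeled examples to rejection-sample $\mathcal D=(1+r)\,\mathcal U/(1+\mathrm Er)$. This distribution is at most $4\,\mathcal U$. Since there are no faults,
$$|\mathrm E_{\mathrm{Enc}_a(\mathcal D)}\chi_S|\ge\tfrac23(4\rho-\rho)\ge\rho,$$
and polynomially many trials find such a pair $(a,S)$ with high probability. The required function is $\prod_{i\in S}(\mathbf 1[x_i=a_i]u_i-\alpha)$. This proves the claim.

By sampling, select from the list a function $\varphi$, with the appropriate sign, such that $\mathrm E[r\varphi]\ge2\rho$. Replace $h$ by $h+2\rho\varphi$, clipped to $[0,1]$. This decreases $\mathrm Er^2$ by at least $4\rho^2$. After polynomially many updates, sampling certifies that $\mathrm E|r|\le2\epsilon$. Rounding $h$ at $1/2$ then gives error at most $4\epsilon$, and we rescale $\epsilon$. ∎

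## 4. Lower Bounds

### 4.1. Bounded-degree references

**Proof of Theorem 7** One direction is Corollary 4(a). For the other, it suffices to construct a $\rho$-solver on $n'$ variables with running time $\mathrm{poly}(n',2^k,1/\rho)$. Section 2 turns such a solver into a proper learner for the uniform reference.

Let $\mathcal U=\mathcal U_{(\Delta+1)n'}$, and greedily choose an independent set $I$ of size $n'$. For $i\in I$, define
$$\psi_i(x)=\frac{\alpha\,(\mathbf 1[x_i=0]-\mathbf 1[x_i=1])}{\mathcal U(x_i\mid x_{-i})}\in[-1,1].$$
This function depends only on $i$ and its neighbors. Given the coordinates outside $I$, the $\psi_i$ are independent under $\mathcal U$. Each has conditional mean zero and conditional second moment at least $\alpha^2$.

Given $z\sim\mathcal N_{S,c}$ on $\{\pm1\}^I$, draw $x\sim\mathcal U$. For each $i\in I$, resample $x_i$ with probabilities $\mathcal U(x_i\mid x_{-i})(1+z_i\psi_i(x))$. Averaging over $z$, the resulting law is
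$$\mathcal D=(1+c\psi_S)\,\mathcal U,\qquad\text{where }\psi_S=\prod_{i\in S}\psi_i .$$
It is a $(\Delta+1)k$-junta, and $|\mathrm E_{\mathcal D}\psi_S|\ge\rho\alpha^{2k}$.

If $F$ omits some $i\in S$, then $\psi_S$ has mean zero under every junta on $F$, as one sees by conditioning on $x_{-i}$. Every such junta is at distance at least $\rho\alpha^{2k}/2$ from $\mathcal D$. A proper learner with accuracy $\rho\alpha^{2k}/3$ therefore returns $F\supseteq S$ when it succeeds. We identify $S$ by estimating $\mathrm E\chi_R(z)$ for the at most $2^{(\Delta+1)k}$ nonempty sets $R\subseteq F\cap I$. ∎

### 4.2. Arbitrary references

**Proof of Theorem 8** We adapt the classical covering reduction for proper learning (see Haussler (1988)). Pătraşcu and Williams (2010) showed that an $O(n^{k-\delta})$ algorithm for $k$-Dominating Set, for any $k\ge3$ and $\delta>0$, refutes SETH. Their reduction also applies to randomized algorithms.

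Given a graph on $[n]$, let $x^v\in\{0,1\}^n$ be the indicator of the closed neighborhood of $v$. Let $\mathcal U$ choose a uniform entry of the list $0^n,x^1,\dots,x^n$, and let $\mathcal D$ be the point mass at $0^n$.

If $J$ is dominating, then $\mathcal D=\mathcal U(\cdot\mid x_J=0)$ is a junta on $J$. If $F$ is not dominating, then $\mathcal U(0^n\mid x_F=0)\le1/2$. Every junta on $F$ is then at distance at least $1/2$ from $\mathcal D$. So whenever a dominating set of size $k$ exists, a proper $\frac13$-learner finds one with probability at least $2/3$. Its answer can be checked directly. ∎

## Appendix A. Proofs of Lemma 9 and Corollary 4

**Proof of Lemma 9** The distribution $\mathcal N_{S,c}$ is a $k$-junta with respect to the uniform distribution. Run the base learner on it, and let $h$ be $2^n$ times the mass function of the hypothesis. With probability at least $2/3$,
$$\mathrm E_{\rm unif}|h-1-c\chi_S|\le\rho/10 .$$
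In that case $\mathrm{sign}(h-1)$ agrees with $\mathrm{sign}(c)\chi_S$ on at least $9/10$ of the cube.

Flipping coordinate $i$ of a uniform point then changes $\mathrm{sign}(h-1)$ with probability at least $0.8$ if $i\in S$, and at most $0.2$ otherwise. Hence $O(n\log(2n))$ evaluations recover $S$ with probability at least $3/4$. The overall success probability is at least $1/2$. ∎

**Proof of Corollary 4** Part (a) follows from Theorem 3, since $s\le t$ and $2^k\le K$.

For (b), we use Corollary 2.4 in the arXiv version of Karppa et al. (2018), in the following form. Fix a small $\delta>0$, a sparsity $k'$ sufficiently large in terms of $\delta$, and a positive constant lower bound on the magnitude of the noise bias. Then a noisy parity of size $k'$ can be recovered with probability $1-o(1)$ from $s=O(\log n)$ uniform labeled examples, in time $\tilde O(n^{(\omega+\delta)k'/3})$.

To apply this to $z\sim\mathcal N_{S,c}$, guess $i\in S$ and multiply $z_i$ by a uniform sign $y$. The resulting pair $(z',y)$ has mass function $2^{-n-1}(1+cy\chi_S(z'))$. It is thus a noisy parity example with bias $c$.

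Try every $i$, every size of $S$, and every bias of magnitude in $[\rho/2,1)$ on a grid of spacing $1/(100s)$, reusing the same samples. For the nearest grid point, the samples are within total variation distance $0.01$ of the assumed law. Handle the small sizes by exhaustive search. Finally, check all candidates on $O(\log n)$ fresh samples.

This is a $\rho$-solver with $O(\log n)$ samples and time $\tilde O(n^{(\omega+\delta)k/3+1})+n^{O_\delta(1)}$. Using it in the proof of Theorem 3 gives the claim. ∎

## Appendix B. Proof of Lemma 14

**Proof** Fix $a$, and let $Z=\prod_{i\in J}(1+z_i/\alpha)$ for $z=\mathrm{Enc}_a(x)$. By (1),
$$\mathrm E[Z\mid x,u]=\mathbf 1[x_J=a_J]\prod_{i\in J}\frac{u_i}{\alpha}.$$
The right side vanishes unless $x_J=a_J$, and in that case $g(x)=g(a)$. Expanding $Z$ into parities therefore gives the interpolation formula
$$\sum_{S\subseteq J}\alpha^{-|S|}c(S,a_S)=\mathrm E_{x\sim\mathcal D}Z=g(a)\,\mathrm E_{x\sim\mathcal U}Z. \tag{3}$$

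Faults of the first kind depend on $a$ only through $a_S$. A good weighting thus has none of them for $S\subseteq J$. Expanding $Z$ again,
$$|\mathrm E_{x\sim\mathcal U}Z-1|\le(1+1/\alpha)^k\rho\le K^2\rho .$$
So the left side of (3) is within $K^3\rho$ of $g(a)$. Removing the sets that are not heavy changes it by at most $K^2\rho$. Hence $|g(a)-g_0(a)|\le2K^3\rho=\eta$.

Finally, $|c(S,b)|\le1$, so the coefficients of $g_0$ have total magnitude at most $(1+q/\alpha)^k\le K^3$. All heavy sets belong to $\mathcal L$, and therefore $g_0\in\mathcal H(J)$. ∎

## Appendix C. Proof of Lemma 15

**Proof** The objective in line 3 of Algorithm 1 equals $\|h-g\|^2-\|g\|^2$. Allowing for two estimation errors and one optimization error,
$$\|h_0-g\|^2\le\|g_0-g\|^2+3\eta^2\le4\eta^2 .$$
Hence $\|h_0-g_0\|\le3\eta=\beta_0$. Note also that Prune is well defined on every branch, since $m=n$ always qualifies.

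Write $J=\{j_1>\dots>j_k\}$. We exhibit a sequence of calls Prune$(F_r,h_r,r)$ such that
$$F_r\subseteq\{j_1,\dots,j_r\}\qquad\text{and}\qquad\|h_r-g_r\|_{F_r}\le\beta_r. \tag{4}$$
Here $g_r$ is $g_0$ with the coordinates in $\{j_1,\dots,j_r\}\setminus F_r$ fixed to $0$. The initial call satisfies (4).

Suppose (4) holds for some $r<k$. Put $j=j_{r+1}$ and $F=F_r$. The list $\mathcal L$ is closed under subsets, and fixing a coordinate does not increase total coefficient magnitude. So $g_r\in\mathcal H([j]\cup F)$.

At index $j$, the minimization returns a value at most $\beta_r^2+2\eta^2\le2\beta_r^2$. The selected index therefore satisfies $m\le j$. The returned function satisfies $\|h_r-h'\|_F^2\le2\beta_r^2+\eta^2\le4\beta_r^2$, and consequently
$$\|h'-g_r\|_F\le3\beta_r .$$

The function $h'-g_r$ depends only on the coordinates in $[j]\cup F$, and every element of $F$ exceeds $j$. Under the measure defining $\|\cdot\|_F$, these coordinates consist of a prefix $x_{\le j}$ drawn from $\mathcal U$ and an independent uniform $x_F$. Given $(x_{<j},x_F)$, each value of $x_j$ has probability at least $\alpha$. Thus, overwriting $x_j$ by a uniform symbol or by $0$ increases the norm of $h'-g_r$ by a factor of at most $1/\sqrt\alpha$. There are two cases.

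- **Case 1: $m=j$.** Follow the call with $F_{r+1}=F\cup\{j\}$. Then $g_{r+1}=g_r$. Overwriting $x_j$ by a uniform symbol gives $\|h'-g_{r+1}\|_{F_{r+1}}\le3\beta_r/\sqrt\alpha=\beta_{r+1}$.
- **Case 2: $m<j$.** Follow the call with $F_{r+1}=F$. Now $h'$ does not depend on $x_j$. Overwriting $x_j$ by $0$ gives $\|h'-g_{r+1}\|_F\le\beta_{r+1}$.

This proves (4) for $r+1$. In both cases, $\|g_r-g_{r+1}\|_F\le2\beta_{r+1}$. This difference depends only on $x_J$, and every value of $x_J$ has probability at least $1/K$ under the measure defining the norm. Hence
$$\|g_r-g_{r+1}\|_\infty\le2\sqrt K\,\beta_{r+1}.$$
The numbers $\beta_r$ at least double at each step, and $\beta_k=3\eta\cdot3^k\sqrt K$. Summing and using Lemma 14,
$$\|g-g_k\|_\infty\le\eta+4\sqrt K\,\beta_k\le\eta+12K^3\eta\le26K^6\rho=0.26\,\epsilon .$$
The function $g_k$ depends only on the coordinates in $F_k$, and this set is recorded. ∎
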